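\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Ell}{\mathcal{E}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{A Short Proof of State Containment for the State Dependent Coefficient
Set-Membership Filter With Valid Remainder Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the correction and prediction theorems for the
set-membership filter of Bhattacharjee and Subbarao, which is based on the state
dependent coefficient (SDC) parameterization. The theorems say that the
ellipsoid obtained from a semi-definite program contains the true state,
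provided that the current state and the noise lie in their given ellipsoids and
the Taylor remainders obey the norm bounds entered in the program. The proof
evaluates the matrix inequality of the program at one vector. It forms no other
matrix inequality and invokes no lemma. The hypothesis on the remainders, which
the original proof also uses, cannot be dropped: in a scalar example, the
boundary sampling prescribed by the original algorithm violates it and the state
is lost. If the remainders exceed their bounds by a factor of at most
$\kappa\ge1$, the same argument places the state in the ellipsoid dilated by
$\kappa$, and no smaller factor works in general.
\end{abstract}

\section{Introduction}
When the noises acting on a dynamical system are described by bounds, the
natural output of a filter is a set that is certain to contain the state.
Recursive filters that propagate ellipsoids for this purpose go back to Schweppe
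\cite{Schweppe} and to Bertsekas and Rhodes \cite{BertsekasRhodes}. El Ghaoui
and Calafiore \cite{ElGhaouiCalafiore} computed the ellipsoids by semi-definite
programs (SDPs), and this approach was developed further in
\cite{Calafiore,YangLi,WangMC}.

The containment guarantees of such filters are customarily obtained from two
lemmas \cite{Boyd}. The uncertainties are encoded as quadratic forms in a stacked
vector, the S-procedure combines the forms into a matrix inequality, and a Schur
complement makes that inequality linear. For some programs of this type the
matrix variables can then be eliminated; see \cite{WangFusion} for a filter based
on Jacobian linearization and \cite{Kaminaga} for Minkowski sums of matrix
ellipsoids. These reductions start from the S-procedure formulation and concern
programs different from the ones studied here.

Bhattacharjee and Subbarao \cite{BS} combined the SDP approach with the state
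dependent coefficient (SDC) parameterization of a nonlinear system. The main
results for their set-membership filter (SDC-SMF) are a correction theorem and a
prediction theorem \cite[Theorems 1 and 2]{BS}. The first is proved by the
customary route, and the second is referred to the same steps. We know of no
other proof of these theorems. The contributions of this note are as follows.
\begin{enumerate}
\item Both theorems, and their extension to known control inputs, are proved by
evaluating the linear matrix inequality (LMI) of the SDP at a single vector. The
SDPs and the conclusions are those of \cite{BS}. The hypotheses are that the
current state and the noise lie in their ellipsoids, and that the remainder
bounds entered in the SDP are valid at the true state.
\item The last hypothesis is used in the proof in \cite{BS}, but it is not
written in the theorems there, and the bounds are computed from samples on the
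boundary of the current ellipsoid. We show that both theorems are false if these
sampled values are used without the hypothesis, however many samples are drawn.
\item If the remainders are at most $\kappa\ge1$ times their entered bounds and
the other hypotheses hold, then containment holds after a dilation by $\kappa$.
This factor is best possible in general.
\end{enumerate}
The convergence properties sketched in \cite[Section IV]{BS} are not considered.

Section \ref{sec:prelim} sets up the filter, and Section \ref{sec:main} proves
the containment theorems. Sections \ref{sec:dilation} and \ref{sec:example},
which are not needed for those proofs, give the dilation bound and the example.
Section \ref{sec:conclusion} concludes the note.

\subsubsection*{Notation}
Inequalities between symmetric matrices are in the semi-definite order, and
$\|\cdot\|$ is the Euclidean or spectral norm. We write $\col(\cdot)$ for a
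stacked vector, $\diag(\cdot)$ for a block-diagonal matrix, $I_n$ for the
identity, and $\otimes$ for the Kronecker product. For $P>0$, we set
$\Ell(c,P)=\{x:(x-c)^\T P^{-1}(x-c)\le1\}$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
The system has state $x_k\in\mathbb{R}^n$ and output $y_k\in\mathbb{R}^p$, with
$x_{k+1}=f_d(x_k)+w_k$ and $y_k=h_d(x_k)+v_k$ for $k\ge0$. The following two
assumptions are in force throughout.
\begin{assumption}\label{as:smooth}
The maps $f_d$ and $h_d$ are of class $C^2$ and vanish at the origin.
\end{assumption}
\begin{assumption}\label{as:noise}
For known $\hat x_0$ and known $P_0,Q_k,R_k>0$, we have
$x_0\in\Ell(\hat x_0,P_0)$, $w_k\in\Ell(0,Q_k)$, and $v_k\in\Ell(0,R_k)$.
\end{assumption}

The SDC matrices $A(x)=\int_0^1 f_d'(\lambda x)\,d\lambda$ and
$H(x)=\int_0^1 h_d'(\lambda x)\,d\lambda$ are of class $C^1$. By the fundamental
theorem of calculus, the system reads
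\begin{equation}\label{eq:system}
x_{k+1}=A(x_k)x_k+w_k,\qquad y_k=H(x_k)x_k+v_k .
\end{equation}

\subsection{Filter Objectives}
Starting from $\hat x_{0|-1}=\hat x_0$ and $P_{0|-1}=P_0$, the filter alternates
between two steps. The correction step uses a gain $L_k$ and seeks $P_{k|k}$
such that $x_k\in\Ell(\hat x_{k|k},P_{k|k})$, where
\begin{equation}\label{eq:corr}
\hat x_{k|k}=\hat x_{k|k-1}+L_k\big(y_k-H(\hat x_{k|k-1})\hat x_{k|k-1}\big).
\end{equation}
The prediction step seeks $P_{k+1|k}$ such that
$x_{k+1}\in\Ell(\hat x_{k+1|k},P_{k+1|k})$, where
\begin{equation}\label{eq:pred}
\hat x_{k+1|k}=A(\hat x_{k|k})\hat x_{k|k}.
\end{equation}

\subsection{Expansions of the SDC Matrices}
Each step starts from a current ellipsoid $\Ell(\hat x,EE^\T)$ that contains
$x_k$, with $E$ the Cholesky factor of its shape matrix. This ellipsoid is
$\Ell(\hat x_{k|k-1},P_{k|k-1})$ for correction and $\Ell(\hat x_{k|k},P_{k|k})$
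for prediction. Put
\[
\xi=x_k-\hat x,\qquad z=E^{-1}\xi,\qquad \gamma=\|E\|,\qquad
\Delta=\xi\otimes I_n .
\]
Then, for every $a\in\mathbb{R}^n$,
\begin{equation}\label{eq:basic}
\|z\|\le1,\qquad \|\xi\|\le\gamma,\qquad
\|\Delta a\|=\|\xi\|\,\|a\|\le\gamma\|a\| .
\end{equation}
For a $C^1$ matrix function $F$ with $\ell$ columns, let
$K_F=[\,\partial_1F(\hat x)\ \cdots\ \partial_nF(\hat x)\,]$. The remainder $S_F$
is \emph{defined} by
\begin{equation}\label{eq:taylor}
F(x_k)=F(\hat x)+K_F(\xi\otimes I_\ell)+S_F .
\end{equation}
The matrices $K_H,K_A,S_H,S_A$ are called $K_1,K_2,R_{H_2},R_{A_2}$ in
\cite{BS}.

\subsection{Bounds on the Remainders}\label{sec:bounds}
For each remainder, the SDP takes a number $r_F\ge0$ as data. We call $r_F$
\emph{valid} if $\|S_F\|\le r_F$ at the true state. Validity is guaranteed when
$r_F\ge\bar r_F$, where $\bar r_F$ is the maximum of $\|S_F\|$ as $x_k$ ranges
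over the current ellipsoid.

The proof in \cite{BS} uses validity in the inequalities for its variables
$\Delta_4$ and $\Delta_6$. The algorithm in \cite{BS} sets $r_F$ equal to the
largest value of $\|S_F\|$ among finitely many boundary points. Section
\ref{sec:example} shows that this choice need not be valid, so we state validity
as a hypothesis.

\section{Main Results}\label{sec:main}
All the SDPs of the filter have the form
\begin{equation}\label{eq:sdp}
\min\ \trace(P)\quad\text{subject to}\quad P>0,\quad \text{all }\tau_i\ge0,\quad
\begin{bmatrix}-P&\Pi\\ \Pi^\T&-\Theta\end{bmatrix}\le0 .
\end{equation}
The variables are $P$, the multipliers $\tau_i$, and, in the correction step, the
gain $L_k$. As in \cite{BS}, an optimal ellipsoid is one given by a minimizer of
\eqref{eq:sdp}. We begin with the correction step.

\begin{theorem}[{\cite[Theorem 1]{BS}}]\label{thm:corr}
Let $x_k\in\Ell(\hat x,EE^\T)$ with $\hat x=\hat x_{k|k-1}$, let
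$v_k\in\Ell(0,R_k)$, and let $r_H$ be valid. In \eqref{eq:sdp}, take
\begin{align*}
\Pi&=\big[\,0\quad (I_n-L_kH(\hat x))E\quad {-L_k}\quad {-L_kK_H}\quad {-L_k}
\quad {-L_kK_H}\quad {-L_k}\,\big],\\
\Theta&=\diag\big(1-\tau_1-\tau_2-(\tau_5\gamma^2+\tau_6r_H^2)\|\hat x\|^2,\ \
\tau_1I_n-(\tau_3\gamma^2+\tau_4r_H^2)E^\T E,\\
&\hspace{4em}\tau_2R_k^{-1},\ \tau_3I_{n^2},\ \tau_4I_p,\ \tau_5I_{n^2},\
\tau_6I_p\big).
\end{align*}
Then every feasible point, and in particular every minimizer, satisfies
$x_k\in\Ell(\hat x_{k|k},P)$, with $\hat x_{k|k}$ given by \eqref{eq:corr}.
\end{theorem}

\begin{IEEEproof}
Let $e=x_k-\hat x_{k|k}$ and
$\zeta=\col(1,\,z,\,v_k,\,\Delta\xi,\,S_H\xi,\,\Delta\hat x,\,S_H\hat x)$.
By \eqref{eq:system}, \eqref{eq:corr}, and \eqref{eq:taylor},
\[
e=\xi-L_k\big(H(\hat x)\xi+v_k+(K_H\Delta+S_H)(\xi+\hat x)\big)=\Pi\zeta .
\]
At the vector $\col(P^{-1}e,\zeta)$, the LMI in \eqref{eq:sdp} therefore reads
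$-e^\T P^{-1}e+2e^\T P^{-1}e-\zeta^\T\Theta\zeta\le0$, that is,
\begin{equation}\label{eq:test}
e^\T P^{-1}e\le\zeta^\T\Theta\zeta .
\end{equation}
Since $Ez=\xi$, collecting the coefficient of each multiplier gives
\begin{equation}\label{eq:slack}
\begin{aligned}
\zeta^\T\Theta\zeta=1&-\tau_1\big(1-\|z\|^2\big)
 -\tau_2\big(1-v_k^\T R_k^{-1}v_k\big)\\
&-\tau_3\big(\gamma^2\|\xi\|^2-\|\Delta\xi\|^2\big)
 -\tau_4\big(r_H^2\|\xi\|^2-\|S_H\xi\|^2\big)\\
&-\tau_5\big(\gamma^2\|\hat x\|^2-\|\Delta\hat x\|^2\big)
 -\tau_6\big(r_H^2\|\hat x\|^2-\|S_H\hat x\|^2\big).
\end{aligned}
\end{equation}
Every bracket is nonnegative by \eqref{eq:basic} and the hypotheses. Hence
$e^\T P^{-1}e\le1$.
\end{IEEEproof}

\begin{remark}
The vector $\zeta$ and the norm bounds are those of \cite{BS}, following the
method of \cite{ElGhaouiCalafiore}. Evaluating an LMI at a vector is also a
standard device. Here it reduces the elementary directions of the Schur
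complement lemma and of the S-procedure \cite{Boyd} to the scalar lines
\eqref{eq:test} and \eqref{eq:slack}. What is removed is the matrix layer of the
original proof \cite[Eqs.~(27)--(30)]{BS}: the encodings of the target and of
the six constraints as matrices of order $1+n+3p+2n^2$, their weighted sum, the
resulting nonlinear matrix inequality, and its conversion to an LMI.
\end{remark}

Inequality \eqref{eq:test} used only $P>0$, the LMI, and $e=\Pi\zeta$. For the
prediction step it is thus enough to name the vector $\zeta$.

\begin{theorem}[{\cite[Theorem 2]{BS}}]\label{thm:pred}
Let $x_k\in\Ell(\hat x,EE^\T)$ with $\hat x=\hat x_{k|k}$, let
$w_k\in\Ell(0,Q_k)$, and let $r_A$ be valid. In \eqref{eq:sdp}, take
\begin{align*}
\Pi&=\big[\,0\quad A(\hat x)E\quad I_n\quad K_A\quad I_n\quad K_A\quad
I_n\,\big],\\
\Theta&=\diag\big(1-\tau_7-\tau_8-(\tau_9\gamma^2+\tau_{10}r_A^2)\|\hat x\|^2,\ \
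\tau_7I_n-(\tau_{11}\gamma^2+\tau_{12}r_A^2)E^\T E,\\
&\hspace{4em}\tau_8Q_k^{-1},\ \tau_9I_{n^2},\ \tau_{10}I_n,\ \tau_{11}I_{n^2},\
\tau_{12}I_n\big).
\end{align*}
Then every feasible point, and in particular every minimizer, satisfies
$x_{k+1}\in\Ell(\hat x_{k+1|k},P)$, with $\hat x_{k+1|k}$ given by
\eqref{eq:pred}.
\end{theorem}

\begin{IEEEproof}
With $\zeta=\col(1,\,z,\,w_k,\,\Delta\hat x,\,S_A\hat x,\,\Delta\xi,\,S_A\xi)$,
we have
\[
e=x_{k+1}-\hat x_{k+1|k}=A(\hat x)\xi+w_k+(K_A\Delta+S_A)(\hat x+\xi)=\Pi\zeta ,
\]
so \eqref{eq:test} holds. Identity \eqref{eq:slack} holds with
$(w_k,Q_k,S_A,r_A)$ in place of $(v_k,R_k,S_H,r_H)$ and
$(\tau_7,\tau_8,\tau_{11},\tau_{12},\tau_9,\tau_{10})$ in place of
$(\tau_1,\dots,\tau_6)$. Its brackets are again nonnegative, and so
$e^\T P^{-1}e\le1$.
\end{IEEEproof}

Now let the state equation be $x_{k+1}=A(x_k)x_k+B(x_k)u_k+w_k$, with a known
input $u_k\in\mathbb{R}^m$ and with $B$ of class $C^1$. Theorem \ref{thm:corr} is
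unaffected, since its proof uses only the output equation. Up to the numbering of
the multipliers, the next statement is \cite[Corollary 1]{BS}.

\begin{corollary}\label{cor:input}
Assume the hypotheses of Theorem \ref{thm:pred}, and let $r_B$ be valid. Append
the blocks $K_B,I_n$ to $\Pi$ and the diagonal blocks
$\tau_{13}I_{mn},\tau_{14}I_n$ to $\Theta$, and subtract
$(\tau_{13}\gamma^2+\tau_{14}r_B^2)\|u_k\|^2$ from the first entry of $\Theta$.
Then every feasible point of \eqref{eq:sdp} satisfies
$x_{k+1}\in\Ell\big(A(\hat x)\hat x+B(\hat x)u_k,\,P\big)$.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:taylor}, the error gains the term $K_B(\xi\otimes u_k)+S_Bu_k$.
Appending $\xi\otimes u_k$ and $S_Bu_k$ to $\zeta$ restores $e=\Pi\zeta$, and
hence \eqref{eq:test}. The value of $\zeta^\T\Theta\zeta$ decreases by
\[
\tau_{13}\big(\gamma^2-\|\xi\|^2\big)\|u_k\|^2
+\tau_{14}\big(r_B^2\|u_k\|^2-\|S_Bu_k\|^2\big)\ge0 ,
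\]
so it is still at most one.
\end{IEEEproof}

Take $P_{k|k}$ and $P_{k+1|k}$ to be the matrices $P$ in these results. By
induction from Assumption \ref{as:noise}, the filter contains the state at all
times, as long as each step uses valid bounds and a feasible point.

\section{Containment With Underestimated Remainders}\label{sec:dilation}
Validity was needed only for the signs in \eqref{eq:slack}. The same proof
therefore measures the effect of a bound that is too small.

\begin{proposition}\label{prop:dilation}
In Theorem \ref{thm:corr}, Theorem \ref{thm:pred}, or Corollary \ref{cor:input},
replace validity by the hypothesis that $\|S_F\|\le\kappa r_F$ for each remainder
involved, where $\kappa\ge1$. Then the conclusion holds with $\kappa^2P$ in place
of $P$.
\end{proposition}

\begin{IEEEproof}
Inequality \eqref{eq:test} is unchanged. Form $\tilde\zeta$ from $\zeta$ by
replacing each $S_F$ with $S_F/\kappa$. The computation of $\zeta^\T\Theta\zeta$
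above applies to $\tilde\zeta$ and gives $\tilde\zeta^\T\Theta\tilde\zeta\le1$.
The matrix $\Theta$ is block diagonal, and the LMI implies $\Theta\ge0$. Each
block of $\zeta$ is $1$ or $\kappa$ times the corresponding block of
$\tilde\zeta$. Hence
\[
e^\T P^{-1}e\le\zeta^\T\Theta\zeta
\le\kappa^2\,\tilde\zeta^\T\Theta\tilde\zeta\le\kappa^2 .
\]
\end{IEEEproof}

In particular, if the sampled values $r_F$ are positive, one may take
$\kappa=\max\{1,\max_F\bar r_F/r_F\}$. To keep the guarantee over time, the
dilated ellipsoid must be the one passed to the next step.

\section{Example}\label{sec:example}
We show that validity cannot be omitted and that the factor $\kappa$ is sharp.
Let $n=p=1$, and fix $\sigma,r>0$ with $s=\sigma+2r<1$. Let $\rho$ be a smooth
function with $\rho(0)=\rho'(0)=0$ and $\rho(\pm1)=r$. Take
\[
h_d(x)=\big(1+\rho(x-1)\big)x,\qquad \hat x_0=1,\qquad P_0=1,\qquad
R_0=\sigma^2 .
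\]
Then $H(x)=1+\rho(x-1)$. In the first correction step, $E=\gamma=H(\hat x)=1$,
$K_H=0$, and $S_H=\rho(\xi)$. The boundary of the current ellipsoid is
$\xi=\pm1$, so every boundary sample gives $r_H=r$. The data of \eqref{eq:sdp}
are
\begin{align*}
\Pi&=[\,0\quad 1-L_0\quad {-L_0}\quad 0\quad {-L_0}\quad 0\quad {-L_0}\,],\\
\Theta&=\diag\big(1-\tau_1-\tau_2-\tau_5-r^2\tau_6,\ \tau_1-\tau_3-r^2\tau_4,\
\tau_2/\sigma^2,\ \tau_3,\ \tau_4,\ \tau_5,\ \tau_6\big).
\end{align*}

\begin{proposition}\label{prop:example}
This SDP attains its minimum, and every minimizer has $L_0=1$ and $P=s^2$.
\end{proposition}

\begin{IEEEproof}
For $L_0=1$, $P=s^2$, and $(\tau_1,\dots,\tau_6)=s^{-1}(r,\sigma,0,1/r,0,1/r)$,
the quadratic form of the LMI at $\col(c,\zeta_1,\dots,\zeta_7)$ equals
\[
-\frac{(\sigma sc+\zeta_3)^2}{\sigma s}-\frac{(rsc+\zeta_5)^2}{rs}
-\frac{(rsc+\zeta_7)^2}{rs}\le0 .
\]
This point is therefore feasible. Given any feasible point, choose
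$a,b\in\{-1,1\}$ with $a(1-L_0)=|1-L_0|$ and $bL_0=|L_0|$. For
$\zeta=\col(1,a,-b\sigma,0,-br,0,-br)$ we have
$\zeta^\T\Theta\zeta=1-\tau_3-\tau_5\le1$. Thus \eqref{eq:test} with $e=\Pi\zeta$
gives
\[
\sqrt P\ge\Pi\zeta=|1-L_0|+s|L_0|\ge s+(1-s)|1-L_0| .
\]
Since $s<1$, both assertions follow.
\end{IEEEproof}

The optimal correction ellipsoid is thus the interval $[y_0-s,\,y_0+s]$. For
$v_0=0$, the distance from $x_0$ to its center is $|\rho(\xi)|(1+\xi)$. Now take
\[
\sigma=r=0.1,\qquad \rho(\xi)=1.1\,\xi^2-\xi^4,\qquad x_0=1.5,\qquad v_0=0 .
\]
Then $\rho(0.5)=0.2125$, and the distance is $0.31875>0.3=s$. The true state lies
outside the optimal ellipsoid. The compactness and observability assumptions made
in \cite{BS} do not prevent this. With $f_d=0$ and $Q_k=0.01$, every trajectory
stays in $[-0.1,2]$, and $H>0$ on that interval.

The prediction step fails in the same way. Take $A(x)=\rho(x-1)$,
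$\hat x_{k|k}=P_{k|k}=1$, and $Q_k=0.01$, so that boundary sampling gives
$r_A=0.1$. Up to the sign of $\Pi$ and the order of the blocks, the SDP of
Theorem \ref{thm:pred} is the one above with $L_0$ fixed at $1$. The optimal
prediction ellipsoid is therefore $[-0.3,0.3]$, whereas $x_k=1.5$ and $w_k=0$
give $x_{k+1}=0.31875$.

For sharpness, return to the correction step with general $\sigma$ and $r$. Fix
$\kappa>1$ and $\xi_0\in(0,1)$, and choose $\rho$ with the additional property
$\max_{|\xi|\le1}|\rho(\xi)|=\rho(\xi_0)=\kappa r$. For $x_0=1+\xi_0$ and
$v_0=0$,
\[
\frac{|x_0-\hat x_{0|0}|}{\sqrt P}=\frac{\kappa r(1+\xi_0)}{\sigma+2r},
\]
which tends to $\kappa$ as $\xi_0\to1$ and $\sigma\to0$. Hence no smaller
dilation can be used in Proposition \ref{prop:dilation}.

\begin{remark}
The example also contradicts \cite[Proposition 3]{BS}, which asserts that
$\bar r_F$ is attained on the boundary. The argument given there maximizes an
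upper estimate of $\|S_F\|$, and this does not locate the maximum of $\|S_F\|$
itself. The assertion is true when $f_d$ and $h_d$ are polynomials of degree at
most three, as in the Van der Pol simulation of \cite{BS}, because $S_A$ and
$S_H$ are then homogeneous of degree two in $\xi$. Even in that case, finitely
many samples may miss the maximum.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
When the current state and the noise lie in their ellipsoids and the remainder
bounds are valid, each containment result for the SDC-SMF follows from one
evaluation of its LMI. Boundary sampling does not ensure valid bounds, and
without them the results can fail. If the remainders exceed their bounds by a
factor of at most $\kappa$, a dilation by $\kappa$ restores containment, and this
factor is sharp.

\begin{thebibliography}{10}

\bibitem{Schweppe}
F.~C. Schweppe, ``Recursive state estimation: Unknown but bounded errors and
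system inputs,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~1, pp. 22--28,
1968.

\bibitem{BertsekasRhodes}
D.~P. Bertsekas and I.~B. Rhodes, ``Recursive state estimation for a
set-membership description of uncertainty,'' \emph{IEEE Trans. Autom. Control},
vol.~16, no.~2, pp. 117--128, 1971.

\bibitem{ElGhaouiCalafiore}
L.~El~Ghaoui and G.~Calafiore, ``Robust filtering for discrete-time systems with
bounded noise and parametric uncertainty,'' \emph{IEEE Trans. Autom. Control},
vol.~46, no.~7, pp. 1084--1089, 2001.

\bibitem{Calafiore}
G.~Calafiore, ``Reliable localization using set-valued nonlinear filters,''
\emph{IEEE Trans. Syst., Man, Cybern. A}, vol.~35, no.~2, pp. 189--197, 2005.

\bibitem{YangLi}
F.~Yang and Y.~Li, ``Set-membership filtering for discrete-time systems with
nonlinear equality constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~54,
no.~10, pp. 2480--2486, 2009.

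\bibitem{WangMC}
Z.~Wang, X.~Shen, Y.~Zhu, and J.~Pan, ``Monte Carlo set-membership filtering for
nonlinear dynamic systems,'' arXiv:1606.05046, 2016.

\bibitem{Boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix
Inequalities in System and Control Theory}. Philadelphia, PA: SIAM, 1994.

\bibitem{WangFusion}
Z.~Wang, X.~Shen, and Y.~Zhu, ``Set-membership information fusion for multisensor
nonlinear dynamic systems,'' arXiv:1702.05214, 2017.

\bibitem{Kaminaga}
T.~Kaminaga and H.~Sasahara, ``Convex reformulation of Minkowski-sum outer
approximation for matrix ellipsoids in data-driven control,'' arXiv:2611.02553,
2026.

\bibitem{BS}
D.~Bhattacharjee and K.~Subbarao, ``Set-membership filter for discrete-time
nonlinear systems using state dependent coefficient parameterization,''
arXiv:2001.06562. Journal version: \emph{IEEE Trans. Autom. Control}, vol.~67,
no.~2, pp. 894--901, 2022. All numbering and comments in this note refer to the
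arXiv version.

\end{thebibliography}

\end{document}
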